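\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rot}{\intercal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}

\title{An extremal block model,\\ with exact thresholds for clustering directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cucuringu, Li, Sun and Zanetti proposed to cluster directed graphs with a Hermitian adjacency matrix, and analysed this method on a directed stochastic block model of at least logarithmic degree. We ask when the clusters of their model can be recovered better than by chance at constant degree. For three equally likely clusters we determine the exact threshold, for all positive edge densities and all meta-graphs. For four clusters we do the same once the average degree exceeds an absolute constant. Unless the degrees already reveal the clusters, the threshold is the Kesten--Stigum bound, and a Hermitian matrix attains it in polynomial time. For every odd number $k\ge5$ of clusters this bound can be beaten in some models where directions are the only signal.

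The main tool is an extremal inequality. Among all degree-balanced block models with a given Kesten--Stigum parameter and edge strength at most $\theta\le1/(k-1)$, the symmetric disassortative model is the furthest from a structureless graph. This transfers two known theorems on symmetric trees, one of them a recent computer-assisted preprint, to models without symmetry. For instance, the Kesten--Stigum bound is exact for every degree-balanced directed block model with three equally likely clusters and average degree at least $8$, and for every undirected one with average degree at least $4$.
\end{abstract}

\section{Introduction}

In a directed graph (digraph), clusters may be visible only in the way the edges are oriented. Cucuringu, Li, Sun and Zanetti~\cite{CLSZ} captured this with the directed stochastic block model (DSBM), in which a \emph{meta-graph} $F$ prescribes the bias of the edges between each pair of clusters. They clustered with the Hermitian adjacency matrix, which encodes an edge by the pair of entries $\pm\ii$, and bounded the number of errors when the degree is at least logarithmic. In their experiments this method tolerates more noise than its competitors, but beyond a certain noise level all the tested methods fail. This raises a basic question: where does clustering become impossible, and can a Hermitian matrix reach that point?

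For undirected graphs the candidate answer is the Kesten--Stigum (KS) bound~\cite{DKMZ}, above which efficient algorithms exist~\cite{Mas,MNS18,AS}. Proving that nothing works below it has been much harder. For the \emph{symmetric} block model this was done for two clusters by Mossel, Neeman and Sly~\cite{MNS15}, and for three and four clusters at large degree by Mossel, Sly and Sohn~\cite{MSS}. Recent preprints of OpenAI remove the degree restriction for three clusters~\cite{OAI3}, and treat the four-state ferromagnetic tree~\cite{OAI4}. The bound can be beaten for five or more clusters, and for four at small degree~\cite{BMNN,AS}. For digraphs, Wilinski et al.~\cite{WMTL} computed the KS bound by the cavity method, and found numerically that it describes the whole phase diagram for three clusters.

The impossibility proofs for three and four clusters analyse a recursion on a tree, and use that all permutations of the clusters are symmetries. A directed model has complex eigenvalues, and a general meta-graph has no symmetry at all. We analyse no new recursion. Instead we compare different block models directly, on finite graphs, and show that one of them is extremal: if single edges are not too informative, then no degree-balanced model is further from a structureless graph than the symmetric disassortative model with the same KS parameter. One tree theorem therefore settles a whole class of models. For the three-cluster DSBM we also handle arbitrarily informative edges, by trading them for hard constraints that can be contracted.

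The paper is organised as follows. Section~\ref{sec:model} places the DSBM in a larger class that allows several edge types and a known geography. Section~\ref{sec:algo} gives a Hermitian algorithm that works above the KS bound. Section~\ref{sec:analysis} states our contributions: the extremal inequality, the exact thresholds for three clusters and, at large degree, for four, and a direction-only counterexample for every odd $k\ge5$. All proofs are in the appendix.

\paragraph{Notation.}
Clusters are numbered $0,\dots,k-1$, with addition modulo $k$. We fix $a_0,\dots,a_{k-1}\in\R^{k-1}$ with $a_x\cdot a_y=k\mathbf 1_{x=y}-1$, so that $\sum_xa_x=0$ and $\sum_xa_xa_x^\rot=kI$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $u\leadsto v$ for an edge from $u$ to $v$. Asymptotics refer to the number $N$ of vertices, with the model fixed. Constants $C$ may depend on the model.

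\section{Directed stochastic block model}\label{sec:model}

Every vertex $u$ has a hidden cluster $X_u$. As is customary at constant degree, the $X_u$ are independent and uniform, whereas~\cite{CLSZ} fixes the cluster sizes. In the DSBM, two vertices are joined with probability $p=\alpha/N$ if they share a cluster, and $q=\beta/N$ otherwise. An edge between $u$ and $v$ is oriented as $u\leadsto v$ with probability $F_{X_uX_v}$, where $F_{xy}+F_{yx}=1$. The average degree is $d=(\alpha+(k-1)\beta)/k$. We put $\widetilde F=\ii(F-F^\rot)$, and call $F$ \emph{balanced} if its row sums are equal.

The overlap of an estimate $\widehat X$ is $\ov=\max_\tau N^{-1}|\{u:\tau(\widehat X_u)=X_u\}|$, where $\tau$ ranges over the permutations of the clusters. It is always at least $1/k$. \emph{Weak recovery} is possible if some estimator has $\liminf\E\ov>1/k$, and impossible if every estimator has $\E\ov\to1/k$.

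We work in a larger class. A \emph{kernel} is a nonnegative $k\times k$ matrix $\psi$ whose rows and columns all have average $1$. It can be written uniquely as
\[
\psi(x,y)=1+a_x^\rot Ba_y,\qquad B\in\R^{(k-1)\times(k-1)},
\]
and $B$ represents $\psi/k$ on the vectors of sum zero. The kernel is \emph{circulant} if it depends only on $y-x$. A \emph{balanced model} $\M$ has known \emph{regions} $V_1,\dots,V_m$, which partition the vertices and have sizes $\pi_iN$, and finitely many edge \emph{types}. Type $t$ has a kernel $\psi_t$, with matrix $B_t$, and a nonnegative $m\times m$ rate matrix $c_t$. We write $c_t(u,v)=c_t(i,j)$ for $u\in V_i$, $v\in V_j$. Given $X$, the pairs of vertices are independent, each carries at most one edge, and
\[
\mathbb P(u\leadsto v\text{ with type }t\mid X)=c_t(u,v)\,\psi_t(X_u,X_v)/N .
\]
Types are observed. The regions can express geography or degree heterogeneity that is unrelated to the clusters. Let $W_t(i,j)=\sqrt{\pi_i\pi_j}\,c_t(i,j)$, and define
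\[
T_r=\sum_t\Big(W_t\otimes B_t^{\otimes r}+\big(W_t\otimes B_t^{\otimes r}\big)^\rot\Big),\qquad\kappa=\|T_2\| .
\]
We call $\kappa$ the \emph{KS parameter} and $\max_t\|B_t\|$ the \emph{strength} of $\M$. The model is \emph{plain} if it has one region and one type. Its rate is then $d/2$, where $d$ is the average degree, and $\kappa=d\|B\|^2$ if $B$ is normal. Plain models are exactly the directed block models with equally likely clusters in which the expected in- and out-degrees do not depend on the cluster. Undirected models correspond to symmetric kernels.

\emph{Example.} The DSBM with balanced $F$ is a plain model with $\psi/k=((\alpha-\beta)I+\beta(F-F^\rot))/(kd)$ on the vectors of sum zero. This matrix is normal, so
\begin{equation}\label{eq:kappa}
\kappa=\frac{(\alpha-\beta)^2+\beta^2\|\widetilde F\|^2}{k\,(\alpha+(k-1)\beta)} .
\end{equation}
For $k=3$, every balanced $F$ is cyclic: $F_{x,x+1}=1-\eta$ for some $\eta$, and $\|\widetilde F\|^2=3(1-2\eta)^2$. For $k=4$ the balanced meta-graphs form a three-dimensional family, and a generic one has no symmetry.

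\section{Algorithm}\label{sec:algo}

We regard an edge $v\leadsto u$ of type $t$ also as an edge $u\leadsto v$ of the \emph{reversed type} $\bar t$, with $c_{\bar t}=c_t^\rot$ and $B_{\bar t}=B_t^\rot$. For $u\ne v$ let
\[
H_{uv}=\sum_t\big(\mathbf 1\{u\leadsto v\text{ with type }t\}-c_t(u,v)/N\big)B_t ,
\]
where the sum includes the reversed types. Then $H_{vu}=H_{uv}^\rot$, so $H$ is a Hermitian block matrix. The algorithm takes a power of $H$, restricted to self-avoiding paths.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Input: the graph, the model parameters with $\kappa>1$, and a large constant $L$.
\begin{enumerate}\itemsep0pt
\item Let $\ell$ be the least even integer with $\kappa^\ell\ge N$. Let $(U_1,\dots,U_m)$ be a unit eigenvector of $T_2$ for an eigenvalue $\pm\kappa$, with each $U_i$ read as a $(k-1)\times(k-1)$ matrix.
\item Choose a vertex $v$ and a cluster $y$ uniformly at random. Say $v\in V_j$.
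\item For each $u\ne v$, estimate by colour coding $Y_{uv}=\sum H_{u_0u_1}\cdots H_{u_{\ell-1}u_\ell}$, the sum being over self-avoiding paths from $u_0=u$ to $u_\ell=v$ in the complete graph.
\item For $u\in V_i$ put $S_{uv}(x,y)=N\kappa^{-\ell}(\pi_i\pi_j)^{-1/2}\,a_x^\rot U_iY_{uv}U_j^\rot a_y$.
\item If $\max_x|S_{uv}(x,y)|\le L$, put $u$ in cluster $x$ with probability $(1+S_{uv}(x,y)/L)/k$. Assign all other vertices uniformly at random.
\end{enumerate}}}

\begin{pro}\label{pro:algo}
For every balanced model with $\kappa>1$, Algorithm~1 achieves weak recovery in polynomial time.
\end{pro}

For the DSBM, $U_1$ can be chosen proportional to the projection on an invariant plane or line on which $B$ acts as multiplication by its top eigenvalue $\mu\in\mathbb C$. Only this part of $H$ is used. The algorithm then runs on the centred $N\times N$ complex Hermitian matrix that encodes an edge by the entries $\mu$ and $\bar\mu$. If $p=q$, then $\mu$ is imaginary, and this is a multiple of the matrix of~\cite{CLSZ}.

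\paragraph{Comparison with other spectral methods.}
That the KS bound is attainable is not new. Liu, Mohanty and Raghavendra~\cite{LMR} attain it for very general planted models using matrix-weighted walks, with a somewhat different notion of recovery. We include a short proof to match our definition and to show the role of the Hermitian matrix. It follows the self-avoiding path method of~\cite{Mas,HS}, and is not meant to be practical. Other spectral methods for digraphs use likelihood-based Hermitian weights~\cite{ZDC}, complex non-backtracking matrices~\cite{SH}, or the non-symmetric adjacency matrix~\cite{CS}. Our contribution is the converse.

\section{Analysis}\label{sec:analysis}

We measure the structure in a model through its \emph{Poisson version}. Given $X$, this has an independent Poisson number of edges, with mean $c_t(u,v)\psi_t(X_u,X_v)/N$, for each type $t$ and each ordered pair $(u,v)$, including $u=v$. Let $D(\M)$ be the Kullback--Leibler divergence of the law of this multigraph, with $X$ hidden, from the law obtained when all kernels are replaced by $1$. Let $D_n(\theta,d)$ be this divergence for the plain model on $n$ vertices with degree $d$ and $B=-\theta I$. This is the symmetric disassortative model. For $\theta=1/(k-1)$ it is a planted proper colouring.

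\begin{thm}[Extremal inequality]\label{thm:ext}
Let $k\ge2$ and $0<\theta\le1/(k-1)$. For every $N$, every balanced model of strength at most $\theta$ satisfies
\[
D(\M)\le\sum_{i=1}^mD_{|V_i|}\big(\theta,\kappa/\theta^2\big).
\]
\end{thm}

The right-hand side is the divergence of a disjoint union of symmetric models, which has the same $\kappa$. The inequality is therefore sharp.

\begin{thm}[Main Theorem]\label{thm:main}
There is an absolute constant $\theta_0>0$ with the following property. Let $\M$ be a balanced model satisfying one of these conditions:
\begin{enumerate}\itemsep0pt
\item[(a)] $k=3$ and the strength is at most $1/2$;
\item[(b)] $k=4$ and the strength is at most $\theta_0$;
\item[(c)] $k=3$, the kernels are circulant, the rate matrices are symmetric, and the strength is less than~$1$.
\end{enumerate}
Then weak recovery is impossible if $\kappa\le1$, and possible in polynomial time if $\kappa>1$.
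\end{thm}

Cases (a) and (b) assume no symmetry. In (c), the condition on the strength only excludes edges for which the cluster of one endpoint determines the other. Case (b) relies on~\cite{MSS}. Cases (a) and (c) rely on one instance of the computer-assisted theorem of~\cite{OAI3}, namely proper $3$-colourings of the Poisson tree of mean $4$.

\begin{cor}\label{cor:dsbm}
\emph{(i)} Consider the DSBM with $\alpha,\beta>0$ and any $F$. Suppose that $k=3$, or that $k=4$ and $d\ge\theta_0^{-2}$. If $F$ is not balanced, or if
\[
(\alpha-\beta)^2+\beta^2\|\widetilde F\|^2>k\,(\alpha+(k-1)\beta),
\]
then weak recovery is possible in polynomial time. Otherwise it is impossible.

\emph{(ii)} The conclusion of Theorem~\ref{thm:main} holds for every plain model with $k=3$ and $d\ge8$, or with $k=4$ and $d\ge3\theta_0^{-2}$. For undirected plain models with $k=3$, it suffices that $d\ge4$.
\end{cor}

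For three clusters, part (i) proves the phase boundary predicted in~\cite{WMTL}. If $p=q$, it says that the cyclic model can be clustered exactly when $d(1-2\eta)^2>3$. The introductory example of~\cite{CLSZ}, where $\eta=1/3$, thus has threshold $d=27$.

Some restriction is necessary for $k=4$ by~\cite{AS}. The next theorem shows that the results do not extend to five clusters, even at large degree and with no information in the densities.

\begin{thm}\label{thm:five}
For every odd $k\ge5$ there is $\kappa_0<1$ such that the following holds for all sufficiently large $d$. There is a balanced $F$ for which the DSBM with $p=q=d/N$ has $\kappa=\kappa_0$, and weak recovery is possible, with no bound claimed on the running time.
\end{thm}

We now outline the proofs. For Theorem~\ref{thm:ext} we gradually replace the edges of $\M$ by disassortative ones. The change in $D$ is a series of quadratic forms in the matrices $T_r$, and a trace inequality bounds all of them in terms of $T_2$. The series diverges for strong edges, so case (c) needs a second idea. We show that a circulant edge is dominated by a mixture of constraints $X_v-X_u=j$ and $X_v-X_u\ne j$ with the same total contribution to $\kappa$. The equalities form a subcritical graph. Contracting its components leaves a colouring model with many regions and asymptotically $\kappa\le1$, to which Theorem~\ref{thm:ext} applies.

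Several ingredients are borrowed. Interpolation goes back to Guerra and Toninelli~\cite{GT}. The positivity of the series for disassortative models is used in~\cite{AM,CKPZ}, and the link between $D$ and weak recovery appears in~\cite{CKPZ,MSS24}. Lemma~\ref{lem:tree} adapts the coupling of~\cite{MNS15}. Lemma~\ref{lem:shift} uses the pinning method of~\cite{Mon,CKPZ}, and derives concentration of marginals from concentration of the free energy, in the spirit of~\cite{BP}. The factor $k-4$ behind Theorem~\ref{thm:five} is the one found by Sly~\cite{Sly}.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{AM} E.~Abbe and A.~Montanari. Conditional random fields, planted constraint satisfaction, and entropy concentration. \emph{Theory of Computing}, 11, 2015.
\bibitem{AS} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 71, 2018.
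\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42, 1995.
\bibitem{BMNN} J.~Banks, C.~Moore, J.~Neeman, and P.~Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}, 2016.
\bibitem{BP} J.~Barbier and D.~Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Comm. Math. Phys.}, 393, 2022.
\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.}, 333, 2018.
\bibitem{CS} S.~Coste and L.~Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.
\bibitem{CLSZ} M.~Cucuringu, H.~Li, H.~Sun, and L.~Zanetti. Hermitian matrices for clustering directed graphs: insights and applications. arXiv:1908.02096.
\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84, 2011.
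\bibitem{GT} F.~Guerra and F.~L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.}, 230, 2002.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{HS} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}, 2017.
\bibitem{LMR} S.~Liu, S.~Mohanty, and P.~Raghavendra. On statistical inference when fixed points of belief propagation are unstable. arXiv:2101.10882.
\bibitem{Mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{MNS15} E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.
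\bibitem{MNS18} E.~Mossel, J.~Neeman, and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 38, 2018.
\bibitem{MSS} E.~Mossel, A.~Sly, and Y.~Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362.
\bibitem{MSS24} E.~Mossel, A.~Sly, and Y.~Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\bibitem{OAI3} OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{OAI4} OpenAI. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{SH} K.~Sando and H.~Hino. Complex non-backtracking matrix for directed graphs. arXiv:2507.12503.
\bibitem{Sly} A.~Sly. Reconstruction for the Potts model. \emph{Ann. Probab.}, 39, 2011.
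\bibitem{WMTL} M.~Wilinski, P.~Mazzarisi, D.~Tantari, and F.~Lillo. Detectability of macroscopic structures in directed asymmetric stochastic block model. arXiv:1811.04209.
\bibitem{ZDC} N.~Zhang, X.~Dong, and M.~Cucuringu. Spectral clustering for directed graphs via likelihood estimation on stochastic block models. arXiv:2403.19516.
\end{thebibliography}

\appendix
\section{Appendix}

Section~\ref{sec:a1} proves the extremal inequality and cases (a) and (b) of the impossibility result. Section~\ref{sec:a2} proves case (c) and the corollary. Section~\ref{sec:a3} analyses the algorithm, and Section~\ref{sec:a4} proves Theorem~\ref{thm:five}.

\subsection{Proof details for the extremal inequality}\label{sec:a1}

We begin with the two results that we import. Take a Galton--Watson tree with Poisson$(d)$ offspring and a uniform label at the root. A child of a vertex labelled $x$ receives the label $y$ with probability $(1-\theta\,a_x\cdot a_y)/k$. This is the symmetric channel with eigenvalue $-\theta$. Let $\varepsilon_R(\theta,d)$ be the expected total variation distance between the uniform law and the law of the root label given the tree and the labels at depth $R$.

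\begin{thm}[{\cite{OAI3}} for $k=3$; {\cite[Theorem~1.12]{MSS}} for $k=4$]\label{thm:trees}
We have $\varepsilon_R(\theta,\theta^{-2})\to0$ as $R\to\infty$ if $k=3$ and $\theta=1/2$. The same holds if $k=4$ and $\theta=\theta_0$, for some constant $\theta_0\in(0,1/3]$.
\end{thm}

Except in Section~\ref{sec:a3}, $G$ denotes the Poisson version of the graph. We write $\la\cdot\ra$ for the expectation over independent samples $\sigma,\sigma^1,\sigma^2,\dots$ from the posterior law of $X$, and put $\rho_{uv}=\la a_{\sigma_u}\cdot a_{\sigma_v}\ra$. Let
\[
\phi(y)=(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-s}{1+sy}\,ds\qquad(y\ge-1).
\]
On $[-1,1]$ we have $y^2/4\le\phi(y)\le y^2$ and $\phi(y)=\sum_{r\ge2}(-y)^r/(r(r-1))$. Define
\[
K_\M=\frac1N\sum_t\sum_{u,v}c_t(u,v)\,\phi\big(\la\psi_t(\sigma_u,\sigma_v)\ra-1\big),
\]
where reversed types are not included. For two models on the same regions, $s\M+s'\M'$ has the types of both, with their rates multiplied by $s$ and $s'$ respectively. Note that $D$ is unchanged if a type is reversed, or is split into copies that share its rate.

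\begin{lem}\label{lem:der}
For any prior on $X$ we have $\partial_sD(s\M+s'\M')=\E K_\M$, where the posterior is that of $s\M+s'\M'$. This derivative is nonnegative, and nondecreasing in $s$ and $s'$. Moreover,
\begin{equation}\label{eq:interp}
D(\M')-D(\M)=\int_0^1\E[K_{\M'}-K_\M]\,ds,
\end{equation}
where the posterior is that of $(1-s)\M+s\M'$.
\end{lem}

\begin{proof}
Index the edge counts $n_e$ by $e=(t,u,v)$. Let $c_e$ be the mean of $n_e$ under the null law $\mathbb Q$, and $\psi_e=\psi_t(\sigma_u,\sigma_v)$. The likelihood ratio $L(n)$ is the prior expectation of $\prod_e\psi_e^{n_e}\exp(-c_e(\psi_e-1))$. Increasing $n_e$ by one multiplies $L$ by $\la\psi_e\ra$, and $\partial L/\partial c_e=-L(\la\psi_e\ra-1)$. We differentiate $D=\E_{\mathbb Q}L\log L$ term by term, which is justified since all terms grow at most exponentially in $\sum_en_e$. This gives the continuous derivative
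\[
\frac{\partial D}{\partial c_e}=\E_{\mathbb Q}\Big[L\la\psi_e\ra\log\big(L\la\psi_e\ra\big)-L\log L-(1+\log L)L(\la\psi_e\ra-1)\Big]=\E\,\phi(\la\psi_e\ra-1).
\]
Increasing a rate amounts to observing additional edges, so monotonicity follows from the convexity of $\phi$. The chain rule gives~\eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
For a word $w=t_1\cdots t_n$ in the types and reversed types, put $W_w=W_{t_1}\cdots W_{t_n}$ and $B_w=B_{t_1}\cdots B_{t_n}$. Since $\tr W_w\ge0$ and $|\tr B_w|\le(k-1)\theta^{|w|}$, for $r\ge2$ we have
\[
\tr T_r^{2n}=\sum_{|w|=2n}\tr W_w\,(\tr B_w)^r\le\big((k-1)\theta^{2n}\big)^{r-2}\tr T_2^{2n}.
\]
The matrices $T_r$ are symmetric. Taking $2n$-th roots and letting $n\to\infty$ gives
\begin{equation}\label{eq:Tr}
\|T_r\|\le\kappa\,\theta^{r-2}.
\end{equation}

Now fix any law of $\sigma$, and let $R_r$ be the vector with blocks
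\[
R_{r,i}=|V_i|^{-1/2}\sum_{u\in V_i}a_{\sigma^1_u}\otimes\cdots\otimes a_{\sigma_u^r}\qquad(1\le i\le m).
\]
Then $N^{-1}\sum_{u\in V_i,v\in V_j}\la a_{\sigma_u}^\rot B_ta_{\sigma_v}\ra^r=\sqrt{\pi_i\pi_j}\,\la R_{r,i}^\rot B_t^{\otimes r}R_{r,j}\ra$. Since $|a_x^\rot B_ta_y|\le(k-1)\theta\le1$, we may expand $\phi$ and obtain
\begin{equation}\label{eq:series}
K_\M=\sum_{r\ge2}\frac{(-1)^r}{2r(r-1)}\la R_r^\rot T_rR_r\ra .
\end{equation}
Let $\M'$ have one type, with $B=-\theta I$ and the diagonal rate matrix $c(i,i)=\kappa/(2\theta^2\pi_i)$. Its matrices are $T'_r=(-1)^r\kappa\theta^{r-2}I$. By~\eqref{eq:Tr} and~\eqref{eq:series}, $K_\M\le K_{\M'}$ term by term, so $D(\M)\le D(\M')$ by~\eqref{eq:interp}. The regions of $\M'$ carry independent symmetric models of degree $\kappa/\theta^2$, and their divergences add.
\end{proof}

For the rest of this section and the next, $(k,\theta)$ is one of the two pairs in Theorem~\ref{thm:trees}. Put $f(d)=\limsup_nD_n(\theta,d)/n$.

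\begin{lem}\label{lem:tree}
We have $f(\theta^{-2}+\delta)=o(\delta)$ as $\delta\downarrow0$.
\end{lem}

\begin{proof}
Consider the symmetric model of degree $d$ on $n$ vertices, and fix $u\ne v$ and $R$. Let $\mathcal B$ be the set of vertices at distance less than $R$ from $u$, ignoring directions. Given $G$ and the labels outside $\mathcal B$, the posterior on $\mathcal B$ is proportional to the product of the kernels over the edges meeting $\mathcal B$, multiplied by
\[
\exp\Big(\frac{d\theta}{2n}\Big|\sum_za_{\sigma_z}\Big|^2\Big).
\]
In probability, $|\mathcal B|=O(1)$ and $|\sum_za_{X_z}|=O(\sqrt n)$. Hence the last factor is constant up to $1+o(1)$ as the labels in $\mathcal B$ vary. The labelled ball of radius $R$ converges in total variation to the labelled tree, and $v\notin\mathcal B$ with high probability. Jensen's inequality therefore gives $\limsup_n\E|\rho_{uv}|\le k\,\varepsilon_R(\theta,d)$.

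By Lemma~\ref{lem:der}, $\limsup_nn^{-1}\partial_dD_n(\theta,d)\le C\varepsilon_R(\theta,d)$ with $C=C(k)$, and the derivative is nondecreasing in $d$. Theorem~\ref{thm:trees} gives $f(\theta^{-2})=0$, and then $f(\theta^{-2}+\delta)\le C\delta\,\varepsilon_R(\theta,\theta^{-2}+\delta)$. For fixed $R$, $\varepsilon_R$ is continuous in $d$. Let $\delta\to0$ and then $R\to\infty$.
\end{proof}

Let $\M_\delta$ be $\M$ with one more type, which has $B=-\theta I$ and all rates equal to $\delta$.

\begin{lem}\label{lem:probe}
If $\limsup_ND(\M_\delta)/N=o(\delta)$, then weak recovery is impossible in $\M$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:der}, $D(\M_\delta)\ge\frac{\delta\theta^2}{4N}\sum_{u,v}\E\rho_{uv}^2$, where the posterior is that of $\M$. So $N^{-2}\sum_{u,v}\E\rho_{uv}^2\to0$. For an estimator $\widehat X$ put $s_y=N^{-1}\sum_{u:\widehat X_u=y}a_{X_u}$. Then $\E|s_y|^2\le N^{-2}\sum_{u,v}\E|\rho_{uv}|\to0$. The fraction of vertices with $\tau(\widehat X_u)=X_u$ equals $(1+\sum_ya_{\tau(y)}\cdot s_y)/k$, so $\E\ov\to1/k$.

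This concerns the Poisson version. Delete its loops, and all edges on pairs that carry more than one. Given $X$, the outcome on each pair has squared Hellinger distance $O(N^{-3})$ from the one defined in Section~\ref{sec:model}. The two graphs are thus at total variation distance $o(1)$, and impossibility transfers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, cases (a) and (b)]
The case $\kappa>1$ is Proposition~\ref{pro:algo}. If $\kappa\le1$, then $\M_\delta$ has strength at most $\theta$ and KS parameter at most $1+2\delta\theta^2$. Theorem~\ref{thm:ext} gives $\limsup D(\M_\delta)/N\le f(\theta^{-2}+2\delta)$. Apply Lemmas~\ref{lem:tree} and~\ref{lem:probe}.
\end{proof}

\subsection{Proof details for strong edges}\label{sec:a2}

The first lemma holds for every $k$. It lets us rotate a circulant kernel at no cost.

\begin{lem}\label{lem:shift}
Suppose all kernels of $\M$ are circulant, and let $\M'$ arise by replacing one kernel $\psi(x,y)$ by $\psi(x,y+1)$. Then $D(\M')=D(\M)+o(N)$.
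\end{lem}

\begin{proof}
By~\eqref{eq:interp}, replacing every $\psi_t$ by $(1-\epsilon)\psi_t+\epsilon$ changes $D/N$ by an amount that tends to $0$ with $\epsilon$, uniformly in $N$. So we may assume that the kernels are positive.

\emph{Pinning.} Let $n_0=\lceil N^{0.9}\rceil$, let $J$ be uniform on $\{0,\dots,n_0-1\}$, and let $u_1,u_2,\dots$ be independent uniform vertices. Reveal $J$, this sequence, and $X_{u_1},\dots,X_{u_J}$. The expected conditional divergence exceeds $D$ by the mutual information between $G$ and the revealed data, which is at most $n_0\log k=o(N)$. By~\eqref{eq:interp} and dominated convergence, it suffices to prove $\E[K_{\M'}-K_\M]=o(N)$ for each fixed $s$. The posterior is now conditioned on all the observed data $\F$.

Let $h_j$ be the entropy of $X_{u_{j+1}}$ given $G$, the sequence, and $X_{u_1},\dots,X_{u_j}$. By exchangeability, $\log k\ge h_0\ge h_1\ge\dots\ge0$. With $v_l=u_{J+l}$, the chain rule gives, for every $n$,
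\begin{equation}\label{eq:pin}
\sum_{l=1}^n\mathrm H(X_{v_l}\mid\F)-\mathrm H(X_{v_1},\dots,X_{v_n}\mid\F)=\frac1{n_0}\sum_{j=0}^{n_0-1}\sum_{l=0}^{n-1}(h_j-h_{j+l})\le\frac{n^2\log k}{n_0}.
\end{equation}
Let $\mu_u$ be the posterior marginal at $u$, and $\nu_i=N^{-1}\sum_{u\in V_i}\delta_{\mu_u}$. By~\eqref{eq:pin} with $n=2$ and Pinsker's inequality, the contribution of a type $(c,\psi)$ to $K/N$ is, up to $o(1)$ in $L^1$,
\[
\sum_{i,j}c(i,j)\iint\phi\Big(\sum_{x,y}\psi(x,y)\mu(x)\mu'(y)-1\Big)\,d\nu_i(\mu)\,d\nu_j(\mu').
\]
We claim that, for every continuous function $g$ on the simplex,
\begin{equation}\label{eq:conc}
\E\Big|\int g\,d\nu_i-\E\Big[\int g\,d\nu_i\Bigm|J,(u_j)\Big]\Big|\to0 .
\end{equation}
Adding $1$ to all labels preserves the model, so the conditional expectation is unchanged when $g$ is composed with a cyclic shift. Hence~\eqref{eq:conc} shows that such a shift changes $\int g\,d\nu_i$ by $o(1)$ in $L^1$. Approximating the integrand above uniformly by sums of products $g(\mu)g'(\mu')$ then proves the lemma.

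\emph{Concentration.} We first prove~\eqref{eq:conc} for $g(\mu)=h(b\cdot\mu)$, where $h$ is the binary entropy function and $b\in(0,1)^k$. Let $n=\lceil N^{0.7}\rceil$. For each $l\le n$ with $v_l\in V_i$, independently draw a bit of mean $b_{X_{v_l}}$, and let $\zeta$ be the vector of these bits. Its posterior entropy $\E[-\log\mathbb P(\zeta\mid\F)\mid\F]$ is at most $\sum_{l:v_l\in V_i}g(\mu_{v_l})$. By data processing and~\eqref{eq:pin}, the expected gap is $O(N^{0.5})=o(n)$. By the law of large numbers, the sum equals $n\int g\,d\nu_i+o(n)$ in $L^1$. It remains to show that, given $J$ and $(u_j)$, the variance of $\log\mathbb P(\zeta\mid\F)$ is on average $O(N)=o(n^2)$.

We have $\mathbb P(\zeta\mid\F)=Z'/Z$. Here $Z$ is the sum, over all $\sigma$ agreeing with the revealed labels, of
\[
\prod_{\text{edges }(t,u,v)}\psi_t(\sigma_u,\sigma_v)\cdot\exp\Big(-\frac1N\sum_{t,u,v}c_t(u,v)\psi_t(\sigma_u,\sigma_v)\Big),
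\]
and $Z'$ has the extra factor $\mathbb P(\zeta\mid\sigma)$. Generate $G$ by placing Poisson$(kc_t(u,v)/N)$ candidate edges with uniform marks on each triple $(t,u,v)$, and keeping those whose mark is at most $\psi_t(X_u,X_v)/k$. Generate the bits from uniform variables as well. Since the kernels are positive, $\log Z$ and $\log Z'$ react to resampling as follows.
\begin{itemize}\itemsep0pt
\item Resampling one triple changes them by at most $C$ times the number of old and new candidates. This has second moment $O(1/N)$.
\item Resampling the uniform variable of one bit changes them by $O(1)$.
\item Resampling $X_u$ affects only the edges at $u$, the bits with $v_l=u$, and possibly the revealed value of $\sigma_u$. It changes them by $O(1+\#\{\text{candidates at }u\}+\#\{l:v_l=u\})$.
\end{itemize}
The Efron--Stein inequality gives the bound $O(N)$.

Finally, the functions satisfying~\eqref{eq:conc} form a uniformly closed linear space. Take $b=\frac13\mathbf 1+\epsilon b'$ and differentiate $r$ times at $\epsilon=0$. The space then contains $h^{(r)}(1/3)(b'\cdot\mu)^r$. We have $h'(1/3)=\log2$, and $h^{(r)}(1/3)=-(r-2)!\,((-1)^r3^{r-1}+(3/2)^{r-1})\ne0$ for $r\ge2$. So the space contains all polynomials, and hence all continuous functions.
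\end{proof}

Now let $k=3$ and $\theta=1/2$. A circulant kernel has the form $\psi(x,y)=3P_{y-x}$ for a probability vector $P$. Its matrix $B$ is a rotation multiplied by $\lambda=|\sum_jP_je^{2\pi\ii j/3}|$. For a pair $(u,v)$ put $\xi_j=3\la\mathbf 1\{\sigma_v-\sigma_u=j\}\ra-1$. Then $\xi_j\in[-1,2]$, $\sum_j\xi_j=0$, and $\la\psi(\sigma_u,\sigma_v)\ra-1=\sum_jP_j\xi_j$. Let $\Phi(z)=\frac13\sum_j\phi(z\xi_j)$ for $z\in[-1/2,1]$.

\begin{lem}\label{lem:mix}
For every $P$ there are $b,b'\ge0$ with $b+b'/4=\lambda^2$ such that, for all such $\xi$,
\[
\frac16\sum_{\tau\in S_3}\phi\Big(\sum_jP_{\tau(j)}\xi_j\Big)\le b\,\Phi(1)+b'\,\Phi(-1/2).
\]
If $0<\lambda<1$, then $b'>0$.
\end{lem}

\begin{proof}
Up to a permutation, $P=(1-\varrho)(\frac13,\frac13,\frac13)+\varrho\,(\frac{1+x}2,\frac{1-x}2,0)$ with $\varrho,x\in[0,1]$. Then $\lambda^2=\varrho^2(1+3x^2)/4$. The six arguments of $\phi$ are $y\pm xy'$, where $y=\varrho(\xi_i+\xi_j)/2=-\varrho\xi_l/2$ and $y'=\varrho(\xi_i-\xi_j)/2$, for the three choices of $\{i,j\}$ with complement $l$. The even function $g(x)=\frac12(\phi(y+xy')+\phi(y-xy'))$ is constant if $y'=0$. Otherwise
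\[
g''(x)=\frac{y'^2(1+y)}{(1+y)^2-x^2y'^2}
\]
is increasing on $[0,1)$. Since $g(x)-g(0)=x^2\int_0^1(1-s)g''(sx)\,ds$, we get $g(x)\le x^2g(1)+(1-x^2)g(0)$. The left-hand side of the lemma is therefore at most
\[
x^2\,\Phi(\varrho)+(1-x^2)\,\Phi(-\varrho/2).
\]
The integral formula for $\phi$ shows that $\Phi(z)/z^2$ is convex on $[-1/2,1]$. Hence
\[
\Phi(z)\le z^2\Big(\frac{1+2z}3\,\Phi(1)+\frac{8(1-z)}3\,\Phi(-1/2)\Big).
\]
The first coefficient plus a quarter of the second equals $z^2$. Applying this with $z=\varrho$ and $z=-\varrho/2$ gives $b+b'/4=x^2\varrho^2+(1-x^2)\varrho^2/4=\lambda^2$. Moreover, $b'=0$ only if $\varrho=0$ or $\varrho=x=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case (c)]
Let $\kappa\le1$. We verify the hypothesis of Lemma~\ref{lem:probe} in three steps.

\emph{Step 1: reduction to hard constraints.} In $\M_\delta$, split each type of $\M$ into six copies of equal rate. As $c_t$ is symmetric, reversing a copy replaces $P_j$ by $P_{-j}$ and keeps its rates. Lemma~\ref{lem:shift} allows cyclic shifts. So, at a cost of $o(N)$ in $D$, we may give the six copies the six permutations of $P$. Let $\lambda_t,b_t,b_t'$ be as in Lemma~\ref{lem:mix}. That lemma and~\eqref{eq:interp} give
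\[
D(\M_\delta)\le D(\M')+o(N),
\]
where $\M'$ has the following types, for $j=0,1,2$:
\begin{itemize}\itemsep0pt
\item an \emph{equality} type with kernel $3\cdot\mathbf 1\{y-x=j\}$ and rate matrix $\frac13\sum_tb_tc_t$;
\item an \emph{inequality} type with kernel $\frac32\cdot\mathbf 1\{y-x\ne j\}$ and rate matrix $\frac13\sum_tb'_tc_t$.
\end{itemize}
It also keeps the extra type of rate $\delta$, which is an inequality type with $j=0$. Define the symmetric nonnegative matrices
\[
\Gamma=2\sum_tb_tW_t,\qquad\Gamma'=2\sum_tb_t'W_t,\qquad\Gamma'_\delta=\Gamma'+2\delta\sqrt\pi\sqrt\pi^{\,\rot}.
\]
Since $B_tB_t^\rot=\lambda_t^2I$, the matrix $T_2$ acts on vectors of the form $z\otimes I$ as $2\sum_t\lambda_t^2W_t=\Gamma+\Gamma'/4$. This matrix thus has norm at most $1$, and
\begin{equation}\label{eq:budget}
\Gamma'/4\preceq I-\Gamma .
\end{equation}
Since all $\lambda_t<1$, there is $\epsilon>0$ with $b_t\le(1-\epsilon)\lambda_t^2$ for all $t$. Hence $\|\Gamma\|<1$.

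\emph{Step 2: the equality edges.} The three equality kernels have constant sum. So the graph formed by the equality edges is independent of $X$, and has Poisson$(\Gamma_{ij}/\sqrt{|V_i||V_j|})$ edges between distinct vertices $u\in V_i$ and $v\in V_j$. For the same reason, the posterior given these edges is uniform on the labellings that satisfy them. In other words, $X_u=X'_{\mathcal C}+o_u$ for $u$ in the component $\mathcal C$, where the offsets $o_u$ are known and the $X'_{\mathcal C}$ are independent and uniform.

Let $n_{\mathcal C}\in\R^m$ have entries $|\mathcal C\cap V_i|/\sqrt{|V_i|}$, and put $\Sigma=\sum_{\mathcal C}n_{\mathcal C}n_{\mathcal C}^\rot$. Counting paths gives $\E\Sigma\le\sum_{l\ge0}\Gamma^l=(I-\Gamma)^{-1}$ entrywise. By local convergence, the contribution of the components with at most $L$ vertices converges in probability to its value for the limiting subcritical branching process. That value increases to $(I-\Gamma)^{-1}$ as $L\to\infty$. Together, these facts give
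\begin{equation}\label{eq:susc}
\Sigma\to(I-\Gamma)^{-1}\quad\text{in probability.}
\end{equation}
If only the equality edges are observed, pairs in different components contribute nothing to $K$. By Lemma~\ref{lem:der}, these edges have divergence at most $CN^{-1}\E\sum_{\mathcal C}|\mathcal C|^2=O(1)$. By the chain rule, $D(\M')=O(1)+\E D^*$, where $D^*$ is the divergence of the inequality edges conditioned on the equality edges. Lemma~\ref{lem:der} also gives the deterministic bound $D^*\le CN$.

\emph{Step 3: contraction.} Treat the components as vertices with labels $X'_{\mathcal C}$. The \emph{profile} of a component records how many of its vertices have each region and each offset. We take the profiles as the new regions. There are $o(N)$ of them, because for every $L$ there are $O_L(1)$ profiles of size at most $L$, and at most $N/L$ larger components.

An inequality edge from $\mathcal C$ to $\mathcal C'$ forbids one value of $X'_{\mathcal C'}-X'_{\mathcal C}$. The numbers of edges forbidding each value form a sufficient statistic. Their three null means depend only on the two profiles, also when $\mathcal C=\mathcal C'$, and they sum to $\frac12n_{\mathcal C}^\rot\Gamma'_\delta n_{\mathcal C'}$. So $D^*$ is exactly the divergence of a balanced model $\M^*$ of strength $1/2$.

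Let $\Xi$ have one column $\sqrt{N_\omega}\,n_\omega$ for each profile $\omega$, where $N_\omega$ is the number of components with this profile and $n_\omega$ is their common vector. Then $\Xi\Xi^\rot=\Sigma$. Each block of the matrix $T_2$ of $\M^*$ has norm at most the corresponding entry of $\frac14\Xi^\rot\Gamma'_\delta\Xi$. The latter matrix is symmetric and nonnegative, so its norm is its largest eigenvalue. The KS parameter of $\M^*$ therefore satisfies
\[
\kappa^*\le\tfrac14\lambda_{\max}\big(\Sigma^{1/2}\Gamma'_\delta\Sigma^{1/2}\big).
\]
By~\eqref{eq:budget} and~\eqref{eq:susc}, $\kappa^*\le1+C\delta$ with high probability, where $C=\|(I-\Gamma)^{-1}\|$. On this event Theorem~\ref{thm:ext} gives $D^*\le\sum_\omega D_{N_\omega}(1/2,4+4C\delta)$. For all $d$ and $\epsilon>0$ there is a constant $C_{d,\epsilon}$ such that $D_n(1/2,d)\le(f(d)+\epsilon)n+C_{d,\epsilon}$ for all $n$. Since $\sum_\omega N_\omega\le N$ and there are $o(N)$ profiles,
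\[
\limsup_ND(\M_\delta)/N\le f(4+4C\delta).
\]
This is $o(\delta)$ by Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dsbm}]
(i) The out-degree of a vertex of cluster $x$ is asymptotically Poisson with mean $(\alpha/2+\beta\sum_{y\ne x}F_{xy})/k$. If $F$ is not balanced, these means are not all equal, and the maximum likelihood guess from the out-degree beats $1/k$. If $F$ is balanced, we use~\eqref{eq:kappa} and Proposition~\ref{pro:algo} for $\kappa>1$. Let $\kappa\le1$. For $k=3$ the kernel is circulant, and $P$ is not a point mass since $\alpha,\beta>0$, so case (c) applies. For $k=4$ the strength is $\sqrt{\kappa/d}\le\theta_0$, so case (b) applies.

(ii) Again let $\kappa\le1$. Evaluating the quadratic form of $T_2$ at $I$ gives $d\|B\|_F^2\le k-1$. If the model is undirected, then $d\|B\|^2=\kappa\le1$. In each situation case (a) or (b) applies.
\end{proof}

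\subsection{Proof details for the algorithm}\label{sec:a3}

\begin{proof}[Proof of Proposition~\ref{pro:algo}]
Evaluating the quadratic form of $T_2^n$ at $\mathbf 1\otimes I$ gives
\begin{equation}\label{eq:words}
\sum_{|w|=n}\sum_{i,j}W_w(i,j)\,\|B_w\|_F^2\le m(k-1)\kappa^n .
\end{equation}

\emph{Mean.} We have $\E[H_{uv}\mid X]=N^{-1}\sum_tc_t(u,v)(a_{X_u}^\rot B_ta_{X_v})B_t$. We average over the labels of the inner vertices of a path, using $\E\,a_{X_z}a_{X_z}^\rot=I$. For $u\in V_i$ and $v\in V_j$ this gives
\begin{equation}\label{eq:mean}
\E[Y_{uv}\mid X_u,X_v]=\frac1{N\sqrt{\pi_i\pi_j}}\sum_{|w|=\ell}W_w(i,j)\,(a_{X_u}^\rot B_wa_{X_v})\,B_w+O\Big(\frac{\ell^2\kappa^\ell}{N^2}\Big).
\end{equation}
Indeed, self-avoidance changes the number of paths with a given sequence of regions by a factor $1+O(\ell^2/N)$, and~\eqref{eq:words} bounds the resulting error. Averaging over $u$ and $v$,
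\[
\E S_{uv}(X_u,X_v)=\kappa^{-\ell}\sum_{i,j}\sum_{|w|=\ell}W_w(i,j)\tr\big(U_i^\rot B_wU_jB_w^\rot\big)+o(1)=1+o(1),
\]
because the sum is the quadratic form of $T_2^\ell$ at $(U_1,\dots,U_m)$.

\emph{Second moment.} Write $H_P$ for the product along a path $P$. We show that
\begin{equation}\label{eq:second}
\sum_{P,P'}\big|\E\tr(H_PH_{P'}^\rot)\big|\le C\kappa^{2\ell}/N^2 ,
\end{equation}
where $P,P'$ range over the paths in $Y_{uv}$. Cut $P\cup P'$ into segments at $u$, $v$ and the vertices of degree at least three. Each segment is used in full by one path or by both. Given the labels of the cut vertices, the products along the segments are independent.

Consider a segment with $n$ edges, and sum over its inner vertices. If one path uses it, the norms of the conditional means of its product sum to at most $C\kappa^n/N$, as in~\eqref{eq:mean}. If both use it, we bound the conditional mean of the squared Frobenius norm of its product by $k^2$ times the unconditional mean. Unconditionally the edges of a path are independent, because the rows and columns of the kernels have average $1$. Also $\E H_{zz'}MH_{zz'}^\rot\preceq N^{-1}\sum_tc_t(z,z')B_tMB_t^\rot$ for $M\succeq0$. So~\eqref{eq:words} again gives the bound $C\kappa^n/N$.

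Suppose $P'$ makes $h$ excursions from $P$. An excursion is a subpath with both ends on $P$, and with no inner vertex or edge on $P$. Then $P\cup P'$ has $h$ independent cycles. It has $g\le3h+1$ segments, and $g-h-1$ cut vertices other than $u,v$. Expanding the matrix products at the cut vertices, we see that the pairs of a given shape with $e$ edges contribute at most $C^{h+1}N^{-h-1}\kappa^e$.
\begin{itemize}\itemsep0pt
\item If $h=0$, then $P=P'$, and the contribution is at most $C\kappa^\ell/N\le C\kappa^{2\ell}/N^2$.
\item If $h=1$, the paths share only an initial and a final part. There are at most $s+1$ shapes with $s$ shared edges, so the contribution is at most $CN^{-2}\sum_s(s+1)\kappa^{2\ell-s}$.
\item For each $h\ge2$ there are at most $(\ell+1)^{3h}$ shapes, since an excursion is specified by its ends and its length. As $\ell=O(\log N)$, these contribute $o(\kappa^{2\ell}/N^2)$ in total.
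\end{itemize}
This proves~\eqref{eq:second}.

\emph{Running time.} Colour the vertices at random with $\ell+1$ colours. The sum of $H_P$ over the paths with distinct colours can be computed by dynamic programming in time $2^\ell N^{O(1)}$~\cite{AYZ}. A given path has distinct colours with probability at least $e^{-\ell-1}$, and dividing by this probability gives an unbiased estimate of $Y_{uv}$. We average $\lceil e^{2\ell+2}\rceil=N^{O(1)}$ independent estimates. By~\eqref{eq:second}, the average still has second moment $O(\kappa^{2\ell}/N^2)$.

\emph{Rounding.} We now have $\E\max_{x,y}S_{uv}(x,y)^2\le C$. For $L\ge2C$, the truncation in the last step of the algorithm changes $\E S_{uv}(X_u,X_v)$ by at most $1/2$. The event $y=X_v$ has probability $1/k$, and is independent of the graph, the labels and $v$. On this event the expected fraction of correct assignments is at least $1/k+1/(2kL)-o(1)$. Off this event we use $\ov\ge1/k$.
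\end{proof}

\subsection{Proof details for five or more clusters}\label{sec:a4}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $\lambda=\sqrt{\kappa_0/d}$, with $\kappa_0<1$ chosen below, and put
\[
\psi(x,y)=1+2\lambda\sum_{j=1}^{(k-1)/2}\sin\frac{2\pi j(y-x)}k,\qquad F=\psi/2 .
\]
For large $d$ this is a balanced meta-graph, and the DSBM $\M$ with $p=q=d/N$ has kernel $\psi$. All eigenvalues of $B$ are $\pm\ii\lambda$, so $\kappa=\kappa_0$.

\emph{Removing the directions.} The kernels $\psi$ and $1-\lambda\,a_x\cdot a_y$ are circulant, and all their nontrivial Fourier coefficients have modulus $\lambda$. By Lemma~\ref{lem:shift} we may replace either one by its $k$ shifts, each at a $k$-th of the rate. By Parseval's identity, the average of $(\la\psi(\sigma_u,\sigma_v)\ra-1)^2$ over the shifts is the same for the two kernels. Since $\phi(y)=y^2/2+O(|y|^3)$ and $d\lambda^3\le\lambda$, equation~\eqref{eq:interp} gives
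\begin{equation}\label{eq:undir}
|D(\M)-D_N(\lambda,d)|\le C_k\lambda N+o(N).
\end{equation}

\emph{A lower bound on the divergence.} For $s\in[0,1]$, observe the symmetric model of degree $sd$ together with the vectors $\sqrt{(1-s)\gamma}\,a_{X_u}+g_u$, where the $g_u$ are independent standard Gaussians. Let $\widetilde D(s)$ be the divergence of all these data from pure noise, and put $z_u=\la a_{\sigma_u}\ra$. The I-MMSE identity~\cite{GSV} states that the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean square error. Together with Lemma~\ref{lem:der} it gives
\[
\widetilde D'(s)=\frac d{2N}\sum_{u,v}\E\phi(-\lambda\rho_{uv})-\frac\gamma2\sum_u\E|z_u|^2 .
\]
For the symmetric model all terms of~\eqref{eq:series} are nonnegative, and we keep only $r=2$. By Jensen's inequality,
\[
\sum_{u,v}\rho_{uv}^2=\Big\la\Big\|\sum_ua_{\sigma^1_u}a_{\sigma^2_u}^\rot\Big\|_F^2\Big\ra\ge\Big\|\sum_uz_uz_u^\rot\Big\|_F^2\ge\frac1{k-1}\Big(\sum_u|z_u|^2\Big)^2 .
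\]
Completing the square gives $\widetilde D'(s)\ge-N(k-1)\gamma^2/(4\kappa_0)$.

Next, $\widetilde D(0)=N\,\E\phi(Z-1)$, where $Z=k^{-1}\sum_x\exp(\sqrt\gamma\,a_x\cdot g-\gamma(k-1)/2)$ for a standard Gaussian $g$. Let $A_{ij}=a_{x_i}\cdot a_{x_j}$ for independent uniform labels $x_1,x_2,x_3$. Then $\E Z^2=\E e^{\gamma A_{12}}$ and $\E Z^3=\E e^{\gamma(A_{12}+A_{13}+A_{23})}$. The $A_{ij}$ are centred and pairwise independent, with
\[
\E A_{12}^2=\E A_{12}A_{13}A_{23}=k-1,\qquad\E A_{12}^3=(k-1)(k-2).
\]
Hence $\E(Z-1)^2=(k-1)(\gamma^2/2+(k-2)\gamma^3/6)+O(\gamma^4)$ and $\E(Z-1)^3=(k-1)\gamma^3+O(\gamma^4)$. Using $\phi(y)\ge y^2/2-y^3/6$, we obtain
\[
\frac{D_N(\lambda,d)}{(k-1)N}\ge\frac{\gamma^2}4\Big(1-\frac1{\kappa_0}\Big)+\frac{k-4}{12}\gamma^3-O_k(\gamma^4).
\]
Choose $\gamma$ small, and then $\kappa_0<1$ close to $1$, so that the right-hand side is positive. By~\eqref{eq:undir}, $\liminf D(\M)/N>0$ for all large $d$.

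\emph{Recovery.} By Lemma~\ref{lem:der} and $\phi(y)\le y^2$,
\[
D(\M)\le\E K_\M\le\tfrac12\E\la R_2^\rot T_2R_2\ra\le\frac{\kappa_0}{2N}\sum_{u,v}\E\rho_{uv}^2 .
\]
Let $\widehat X$ be a posterior sample, and $\Omega=N^{-1}\sum_ua_{X_u}a_{\widehat X_u}^\rot$. Then $\E\|\Omega\|_F^2=N^{-2}\sum_{u,v}\E\rho_{uv}^2$ is bounded away from $0$. For a uniform permutation $\tau$, let $\Delta$ be the fraction of vertices with $\tau(\widehat X_u)=X_u$, minus $1/k$. By Schur orthogonality, $\Delta$ has mean $0$ and variance $\|\Omega\|_F^2/(k^2(k-1))$. As $|\Delta|\le1$, its maximum is at least half its variance. So for some $c>0$ we have $\ov\ge1/k+c$ with probability at least $c$.

This estimator uses the Poisson version. Given the simple graph, sample a null multigraph independently, and copy onto the simple graph its loops and its pairs with multiple edges, overwriting what was there. Given $X$, the loops now have the correct law, because $\psi(x,x)=1$. On each pair, the true Poisson law has $\chi^2$-divergence $O(N^{-2})$ from the simulated one. The full likelihood ratio therefore has bounded second moment. By the Cauchy--Schwarz inequality, the estimator applied to the simulated graph still has $\ov\ge1/k+c$ with probability bounded away from $0$. Since $\ov\ge1/k$ always, this is weak recovery.
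\end{proof}

\end{document}
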